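\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Pmix}{\mathcal P_{\mathrm{mix}}}
\newcommand{\run}{\bar\theta_n^{\,\mathrm{run}}}
\newcommand{\mad}{\bar\theta_n^{\,\mathrm{mad}}}

\title{Rank-based upper confidence bounds for the extremal index of nearly
max-stable time series, without mixing conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

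\begin{abstract}
Confidence statements about the extremal index $\theta$ normally rest on mixing and
moment conditions. We show that upper confidence bounds need neither, even if the
continuous marginal law is unknown. It suffices that the exceedances of a level with
tail probability $x$ agree with those of some stationary max-stable sequence up to a
relative error $O(x^\rho)$, with $\rho$ known. This covers all stationary max-stable
and symmetric non-Gaussian stable sequences, ergodic or not. A rank-based bound is
constructed whose asymptotic level holds uniformly over this class. If the series
happens to be geometrically $\beta$-mixing, the bound exceeds $\theta$ by at most
$n^{-\rho/(2\rho+1)}$ times a power of $\log n$, and the exponent cannot be improved
by assuming mixing from the outset. For max-stable sequences we also obtain a bound that is
valid for every sample size, show that nontrivial lower bounds do not exist, and prove
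that $g(\theta)$ is consistently estimable under ergodicity alone if and only if $g$
is right-continuous. Without a structural condition, no estimator of $\theta$ is
consistent for all $\beta$-mixing sequences.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Floods, storms and large financial losses tend to arrive in groups, and the strength of
this tendency is commonly reported through the extremal index (Leadbetter, 1983). Let
$(X_t)_{t\in\Z}$ be stationary with continuous c.d.f.\ $F$, and write
$M_{1:b}=\max(X_1,\dots,X_b)$. The sequence has extremal index $\theta\in[0,1]$ if
\begin{equation}\label{eq:ei}
\lim_{b\to\infty}\Prob\{-b\log F(M_{1:b})\ge y\}=e^{-\theta y},\qquad y>0.
\end{equation}
Upper confidence bounds for $\theta$ are of particular interest. They are needed to
establish that clustering is present at all. They also err on the safe side in the
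approximation $\Prob(M_{1:b}>u)\approx1-F(u)^{b\theta}$.

Many estimators of $\theta$ are available; see Hsing (1993), Smith and Weissman (1994),
Ferro and Segers (2003) and Drees and Neblung (2021). Northrop (2015) and Berghaus and
B\"ucher (2018) replace $F$ in \eqref{eq:ei} by the empirical c.d.f.\ and fit an
exponential law by maximum likelihood. B\"ucher and Jennessen (2020) fit it by the
method of moments. Their central limit theorems require a polynomial mixing rate, more
than two moments for the number of exceedances in a block, and a bias condition.
Doukhan and G\'omez (2015) replace mixing by another form of weak dependence. For
max-stable sequences, Oesting and Rapp (2023) show that exceedance frequencies have
variances of the usual order only if the tail dependence coefficients are summable. In
simulations, intervals for $\theta$ can fall far short of their level (Hamidieh, Stoev
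and Michailidis, 2009).

This paper asks what the ranks can certify about $\theta$ when no weak dependence is
assumed. The question is suggested by the construction of B\"ucher and Jennessen
(2020), which is borrowed from the estimation of extreme-value copulas. For a
max-stable sequence, $-b\log F(M_{1:b})$ is exactly exponential for every $b$, with
parameter at least $\theta$, however long the memory. The obstacle is the passage from
$F$ to ranks. Without mixing, the number of exceedances of a given level can be twice
its expectation with substantial probability. Such an excess cannot be seen in the
ranks, and it makes $\theta$ look too small.

Our starting point is that the excess cannot be likely at many levels. The number of
exceedances is dominated by a variable which has the law of a subordinator, with the
level in the role of time. Classical fluctuation theory then bounds the logarithmic
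measure of the bad levels by a constant that does not depend on the process. Maximizing
an estimator over a range of levels therefore takes the place of a mixing condition.
This leads to the following results.

\begin{enumerate}
\item Suppose that the exceedances are those of a max-stable sequence up to a
second-order term with known exponent $\rho\in(0,\infty]$ (Condition~\ref{cond:so}).
There is a rank-based upper bound whose asymptotic level holds uniformly, with no
further assumption. On geometrically $\beta$-mixing members of the class it exceeds
$\theta$ by at most $n^{-\rho/(2\rho+1)}$, up to logarithms. This exponent is optimal
even among bounds that are only required to be valid on those members
(Theorem~\ref{thm:run}).
\item For max-stable sequences, the madogram estimator of B\"ucher and Jennessen (2020)
yields an upper bound that is valid for every $n$ and consistent whenever the sequence
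is ergodic (Theorem~\ref{thm:mad}).
\item For ergodic max-stable sequences there is no nontrivial lower confidence bound,
and exactly the right-continuous functions of $\theta$ can be estimated consistently
(Theorem~\ref{thm:limits}).
\item Mixing without a rate is no substitute for Condition~\ref{cond:so}: no estimator
is consistent for all $\beta$-mixing sequences that have an extremal index
(Theorem~\ref{thm:beta}).
\end{enumerate}

The first result is the main one. We know of no earlier confidence bound for $\theta$
that allows both unknown margins and unrestricted memory. The negative results use
established kinds of argument, which are credited in Section~\ref{sec:results}.

Section~\ref{sec:def} defines the two bounds. Section~\ref{sec:prelim} contains the
conditions and the fluctuation inequality. The results are stated in
Section~\ref{sec:results}, examples follow in Section~\ref{sec:ex}, and
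Section~\ref{sec:concl} concludes. The proofs are in Appendices~\ref{app:main}
and~\ref{app:aux}.

\section{Definition of the confidence bounds}\label{sec:def}

Both bounds depend on $X_1,\dots,X_n$ only through their ranks. Write
$[n]=\{1,\dots,n\}$.

\subsection{A bound based on runs}

Let
\[
r=\lceil(\log n)^2\rceil,\qquad L=r^2.
\]
Split a set $B\subset[n]$ into \emph{clusters} by cutting at each gap between
successive elements that is larger than $r$. The first point of a cluster is a
\emph{start}. A point preceded by at least $L$ points of its cluster is an
\emph{overflow point}. Let $R(B)$ be the number of starts, let $N(B)$ be the number of
starts and overflow points together, and let
\[
V(B)=\#\{t\in[n]:B\cap[t-r,t-1]=\emptyset\}.
\]
With $\ell(z)=-\log(1-z)$, put
\begin{equation}\label{eq:est}
\hat\theta(B)=\frac{\ell\{N(B)/V(B)\}}{\ell(|B|/n)}.
\end{equation}
If $B$ is a set of exceedance times without overflow points, this is the runs estimator
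$R(B)/|B|$ with a logarithmic correction in the spirit of Smith and Weissman (1994).
The overflow points prevent very large clusters from pulling the estimate down.

Fix $\rho\in(0,\infty]$. Let $\gamma=\rho/(2\rho+1)$, with $\gamma=1/2$ if
$\rho=\infty$, and let $m=n^{2\gamma}$. Choose a sequence $w=w_n$ such that, for large
$n$,
\begin{equation}\label{eq:w}
(\log n)^{20}\le w\le n^{\gamma/4}.
\end{equation}
Let $\mathcal B_n$ consist of those sets $\{t\in[n]:X_t>u\}$, $u\in\R$, whose size lies
in $[m/w^4,m/w]$. Define
\[
\run=\max_{B\in\mathcal B_n}\hat\theta(B)+w^2n^{-\gamma},
\]
where an empty maximum is read as $1$. For large $n$ and $B\in\mathcal B_n$,
\begin{equation}\label{eq:small}
N(B)\le|B|\le n/(8L),\qquad V(B)\ge n-r|B|\ge n/2,
\end{equation}
so that \eqref{eq:est} is well defined.

\subsection{A bound based on block maxima}

For a block length $b\le n$, let $k=\lfloor n/b\rfloor$ and let $M_1,\dots,M_k$ be the
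maxima of the first $k$ disjoint blocks. With
$\hat F_n(u)=(n+1)^{-1}\sum_{t\le n}\ind(X_t\le u)$, set
\[
\hat Z_i=b\{1-\hat F_n(M_i)\},\qquad
\hat\varphi_b=\frac1k\sum_{i=1}^k e^{-\hat Z_i},\qquad
\varphi(\theta)=\frac{\theta}{1+\theta}.
\]
Then $\varphi^{-1}(\hat\varphi_b)$ is the disjoint blocks madogram estimator of
B\"ucher and Jennessen (2020). Fix $\alpha\in(0,1)$. For $j\ge1$ let $a_j=2^j$,
$q_j=\lceil2^{j+1}/\alpha\rceil$ and $a_j'=a_j^{q_j+1}$. If $a_j'\le n$, put
\[
T_{n,j}=\max_{a_j<b\le a_j'}\hat\varphi_b+\frac2{a_j}
+\Big\{\frac{\log(2^{j+2}/\alpha)}{2\lfloor n/a_j'\rfloor}\Big\}^{1/2},
\]
and put $T_{n,j}=1/2$ otherwise. The second bound is
$\mad=\varphi^{-1}(\min_{j\ge1}T_{n,j})\in[0,1]$. Apart from the level, it has no
tuning parameter.

\section{Mathematical preliminaries}\label{sec:prelim}

All sequences are stationary with a continuous marginal law. The variables
$E_t=-\log F(X_t)$ are standard exponential, and
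\[
\Ec(x)=\{t\in[n]:E_t<x\}
\]
is the set of exceedance times of a level with tail probability $1-e^{-x}$.

We call a sequence \emph{max-stable} if $(1/E_t)$ is a max-stable process. This
restricts the copulas only. By de Haan (1984), we may then write
$1/E_t=\max_iW_{i,t}/\Gamma_i$. Here the $\Gamma_i$ are the points of a unit Poisson
process on $(0,\infty)$, and the $W_i$ are independent copies, independent of the
$\Gamma_i$, of a nonnegative process $W$ with $\E W_t=1$. Hence $\Ec(x)$ is the union
of the sets
\begin{equation}\label{eq:sets}
A_i=\{t\in[n]:xW_{i,t}>\Gamma_i\}.
\end{equation}
The nonempty $A_i$ form a Poisson process on the nonempty subsets of $[n]$. Its
intensity is $x\nu$, where
$\nu(\{A\})=\int_0^\infty\Prob(\{t\in[n]:W_t>y\}=A)\,dy$ does not depend on $x$.

Let $\Theta_b=\E\max(W_1,\dots,W_b)$ and $\Theta_0=0$. By stationarity, the sets
meeting a given interval of length $b$ in $[n]$ have $\nu$-measure $\Theta_b$. Thus
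\begin{equation}\label{eq:nu}
\nu(t\in A)=1,\qquad \nu(\min A=t)=\Theta_t-\Theta_{t-1}=:\vartheta_t.
\end{equation}
Moreover, $\vartheta_{t+1}\le\nu(t+1\in A,\,A\cap[2,t]=\emptyset)=\vartheta_t$. Since
$\Prob(M_{1:b}\le u)=F(u)^{\Theta_b}$, the extremal index exists, and
\begin{equation}\label{eq:theta}
\vartheta_t\downarrow\theta,\qquad\Theta_b/b\downarrow\theta.
\end{equation}
See D\k{e}bicki and Hashorva (2017) for related formulas. The tail dependence
coefficient is $\chi(h)=\nu(\{t,t+h\}\subset A)$. By Theorems 3.1 and 3.2 of Kabluchko
and Schlather (2010), a max-stable sequence is ergodic if $\chi(h)\to0$, and every
ergodic one is weakly mixing.

\begin{condition}[Second-order condition]\label{cond:so}
Let $\rho\in(0,\infty)$ and $K\ge2$. There is a max-stable sequence $X^*$ such that,
for each $n$ and each $x\in(0,1]$, the exceedance sets $\Ec(x)$ of $X$ and $\Ec^*(x)$
of $X^*$ can be coupled so that
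\[
\E|\Ec(x)\,\triangle\,\Ec^*(x)|\le Knx^{1+\rho}.
\]
\end{condition}

Let $\Pc(\rho,K)$ be the class of laws satisfying Condition~\ref{cond:so}, and let
$\Pc(\infty,K)$ be the class of all max-stable laws. For $\rho=\infty$, terms
containing $x^\rho$ are read as zero. The condition bounds Ornstein's $\bar d$-distance
between two indicator processes, one level at a time. It plays the part of a bias
condition and does not restrict the memory of $X^*$. Taking $n=b$ and $x=y/b$ shows
that $X$ has the same extremal index as $X^*$.

The next condition is used for accuracy only, never for coverage. Let $\beta(h)$ be the
$\beta$-mixing coefficient between $(X_t)_{t\le0}$ and $(X_t)_{t\ge h}$.

\begin{condition}[Geometric mixing]\label{cond:mix}
For all $h\ge1$, $\beta(h)\le Ke^{-h/K}$.
\end{condition}

Let $\Pmix(\rho,K)$ consist of the members of $\Pc(\rho,K)$ that satisfy
Condition~\ref{cond:mix}.

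Finally, we record the inequality that replaces mixing. It is a classical consequence
of Sparre Andersen's identity and belongs with the ballot theorems of Tak\'acs (1967).
Only its use across levels is new. A proof is included in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:ballot}
Suppose that, for each $x>0$, $S(x)$ has the law at time $x$ of a fixed subordinator
with mean $\mu x<\infty$. Then, for $c>\mu$,
\[
\int_0^\infty\Prob\{S(x)>cx\}\,\frac{dx}x\le\log\frac c{c-\mu}.
\]
\end{lemma}

\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:run}
Fix $\rho\in(0,\infty]$ and $K\ge2$, and assume \eqref{eq:w}. As $n\to\infty$:
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{\Pc(\rho,K)}\Prob(\run<\theta)
\le\frac{4\log\log n}{\log w}+o(1)$.
\item[(b)] $\displaystyle\sup_{\Pmix(\rho,K)}\Prob(\run>\theta+w^3n^{-\gamma})\to0$.
\item[(c)] There is a $1$-dependent max-stable law $\Prob_0$ with the following
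property. For every $\eta>0$ there is $c>0$ such that any statistics $T_n$ with
$\liminf_n\inf_{\Pmix(\rho,K)}\Prob(T_n\ge\theta)\ge1-\alpha$ satisfy
\[
\liminf_{n\to\infty}\Prob_0(T_n\ge\theta+cn^{-\gamma})\ge1-\alpha-\eta.
\]
\end{enumerate}
\end{theorem}

For $\alpha\le1/5$, the choice $w=(\log n)^{4/\alpha}$ gives uniform asymptotic level
$1-\alpha$ on $\Pc(\rho,K)$. The excess on $\Pmix(\rho,K)$ is then at most
$(\log n)^{12/\alpha}n^{-\gamma}$. The choice $w=\exp\{(\log\log n)^2\}$ makes the
coverage tend to one uniformly, with excess $n^{-\gamma+o(1)}$. The constant $K$ need
not be known. By (c), requiring validity under arbitrary memory costs nothing in the
exponent.

\begin{theorem}\label{thm:mad}
Let $X$ be max-stable.
\begin{enumerate}
\item[(a)] For all integers $a\ge2$, $q\ge1$, $n\ge a^{q+1}$ and all $\delta>0$,
\[
\Prob\Big\{\max_{a<b\le a^{q+1}}\hat\varphi_b<\varphi(\theta)-\frac2a-\delta\Big\}
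\le\frac1q+2\exp\big(-2\lfloor n/a^{q+1}\rfloor\delta^2\big).
\]
\item[(b)] For every $n$, $\Prob(\mad\ge\theta)\ge1-\alpha$.
\item[(c)] If $X$ is ergodic, then $\Prob(\theta\le\mad\le\theta+\eps)\to1$ for every
$\eps>0$.
\end{enumerate}
\end{theorem}

The one-sided form of these results cannot be avoided.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(a)] Fix $n$. If a statistic $T_n$ satisfies $\Prob(T_n\le\theta)\ge1-\alpha$ for
every ergodic max-stable sequence, then $\Prob(T_n\le0)\ge1-\alpha$ for every
max-stable sequence.
\item[(b)] Let $g:[0,1]\to\R$. There are statistics $T_n$ that converge in probability
to $g(\theta)$ for every ergodic max-stable sequence if and only if $g$ is
right-continuous on $[0,1)$. In that case one may take $T_n=g(\mad)$.
\end{enumerate}
\end{theorem}

For $c\in(0,1)$, one can thus decide consistently in this class whether $\theta\ge c$,
but not whether $\theta>c$. Nor can one decide whether $\theta=0$, the analogue of the
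long memory criterion of Samorodnitsky (2004). The setting of (b) follows Ornstein and
Weiss (2007), who studied which invariants of an ergodic process can be learned from
one path. Part (a) is a result of the type of Bahadur and Savage (1956). Donoho (1988)
studied similar one-sided inference for functionals of a density.

\begin{theorem}\label{thm:beta}
No statistics $T_n(X_1,\dots,X_n)$ converge in probability to $\theta$ for every
$\beta$-mixing sequence with a continuous marginal law and an extremal index
$\theta\in\{1/2,1\}$.
\end{theorem}

The proof combines a diagonal argument with rare, very long clusters. The effect of
such clusters on $\theta$ was found by Smith (1988); see also Abadi, Freitas and
Freitas (2020).

\section{Examples}\label{sec:ex}

\subsection{The max-autoregressive process}

Let $X_t=\max\{aX_{t-1},(1-a)\xi_t\}$ with $a\in[0,1)$ and i.i.d.\ unit Fr\'echet
$\xi_t$. This sequence is max-stable with $\theta=1-a$. The value $X_h$ is determined
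by $\xi_1,\dots,\xi_h$ except on an event of probability $a^h$, so that
$\beta(h)\le2a^h$. With $\rho=\infty$, the bound $\run$ therefore exceeds $1-a$ by at
most $n^{-1/2}$, up to logarithms. The same bound is asymptotically valid for all
max-stable sequences. For comparison, the conditions of B\"ucher and Jennessen (2020)
allow only rates slower than $n^{-1/3}$.

\subsection{A max-stable process with long memory}\label{sec:br}

Let $W_t=\exp\{G_t-\sigma^2(t)/2\}$, where $G$ is centered Gaussian with stationary
increments, $G_0=0$ and variance $\sigma^2(t)=\frac12\log(1+|t|)$. The resulting
Brown--Resnick sequence is stationary, and $\chi(h)\to0$ because
$\sigma^2(h)\to\infty$ (Kabluchko and Schlather, 2010, Section 3.2). Further,
\[
\Theta_b\le\Big(\sum_{t=1}^b\E W_t^2\Big)^{1/2}\le(b+1)^{3/4}.
\]
The sequence is thus ergodic with $\theta=0$, and $\mad\to0$ in probability.

\subsection{Symmetric stable processes}

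Every stationary symmetric $\kappa$-stable sequence, $0<\kappa<2$, belongs to
$\Pc(1/(1+\kappa),K)$ for some $K$ depending on $\kappa$ only. Hence the single choice
$\rho=1/3$ gives an asymptotically valid bound for all of them.

To see this, rescale and use the LePage series (Samorodnitsky and Taqqu, 1994) to write
$X_t=\sum_i\Gamma_i^{-1/\kappa}G_{i,t}$, with i.i.d.\ symmetric processes $G_i$ and
$\E(G_{i,t})_+^\kappa=1$. Put $X_t^*=\max_i\Gamma_i^{-1/\kappa}(G_{i,t})_+$. This
sequence is max-stable, and it is stationary because the L\'evy measure of $X$ is shift
invariant. Let $x=u^{-\kappa}\le1$ and $v=u^{1/(1+\kappa)}$. Then
$\Prob(X_t^*\le u)=e^{-x}$, while $\Prob(X_t>u)=x+O(x^2)$ by the tail expansion of
stable laws (Zolotarev, 1986, Chapter 2). Mecke's formula gives
\[
\Prob(X_t^*>u\ge X_t)\le\Prob(u<X_t^*\le u+v)+u^{-\kappa}\Prob(X_t\le-v)
=O\big(x^{1+1/(1+\kappa)}\big).
\]
The events $\{X_t>u\}$ and $\{X_t^*>u\}$ have probabilities that differ by $O(x^2)$, so
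their symmetric difference obeys the same bound. Replacing $u$ in the first event by
the $e^{-x}$-quantile of $X_t$ costs another $O(x^2)$.

\section{Conclusion}\label{sec:concl}

Under a second-order approximation by a max-stable sequence, the ranks of a single path
can certify clustering of extremes without any assumption on memory. On geometrically
mixing sequences they do so at the optimal rate, up to logarithms. The reason is that
an excess of exceedances can be likely at one level, but not over a long range of
levels.

These results establish what is possible, and the constants are not meant for practice.
Both bounds need very large samples to be informative. Three questions remain open:
(1) Is a logarithmic factor necessary in Theorem~\ref{thm:run}(b)? (2) What accuracy
can a uniformly valid bound reach under polynomial mixing? (3) For which $\rho$ do ARCH
processes satisfy Condition~\ref{cond:so}? We have not verified the condition for them.

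\appendix

\section{Proofs of Theorems \ref{thm:run}--\ref{thm:beta}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:run}}

Write $\lambda=\log n$, so that $L\sim\lambda^4$ and $Lr\sim\lambda^6$. For a level $x$
put $p=1-e^{-\theta x}$. We take $n$ large. All estimates are uniform over the class in
question.

\begin{proof}[Proof of (a)]
Every set satisfies $N(B)\ge|B|/L$. By \eqref{eq:small}, $\hat\theta(B)\ge1/(2L)$ on
$\mathcal B_n$. We may therefore assume that
\begin{equation}\label{eq:thetabig}
\theta\ge1/(2L).
\end{equation}

\emph{Step 1: heads and remainders.} Fix $x$ with $m/w^3\le nx\le m/w^2$. Realize
$\Ec=\Ec(x)$, $\Ec^*=\Ec^*(x)$ and the Poisson sets \eqref{eq:sets} of $X^*$ on one
space, with the coupling of Condition~\ref{cond:so}. Let $D=|\Ec\triangle\Ec^*|$.

The \emph{head} $A^\circ$ of a nonempty set $A$ consists of the first $L$ points of its
first cluster, or of that whole cluster if it is smaller. A \emph{remainder point} is a
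pair $(i,s)$ with $s\in A_i\setminus A_i^\circ$. It is \emph{crowded} if some $A_j$,
$j\ne i$, has a point within distance $Lr$ of $s$. Let $H=\bigcup_iA_i^\circ$, let
$S=S(x)$ be the number of remainder points, and let $Q$ be the number of crowded ones.
Define $\mu\in[0,1]$ by
\[
n\mu=\sum_A\nu(\{A\})\,|A\setminus A^\circ|.
\]
The heads have short range and can be handled by Chebyshev's inequality. The remainders
carry all of the long memory.

\emph{Step 2: the remainders.} The variable $S(x)$ has the law at time $x$ of a
compound Poisson process with mean $\mu nx$. If $\mu>0$, apply Lemma~\ref{lem:ballot}
with $c=\{1+1/(4L)\}\mu n$. The admissible range of $x$ has logarithmic length
$\log w$. Hence there is an admissible $x$, depending on the law of $X^*$, for which
\begin{equation}\label{eq:S}
S\le\{1+1/(4L)\}\mu nx
\end{equation}
fails with probability at most $\log(4L+1)/\log w$. We fix this $x$. By Mecke's formula
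and \eqref{eq:nu}, $\E Q\le\mu nx\cdot(2Lr+1)x$. So
\begin{equation}\label{eq:Q}
Q\le\mu nx/(16L)
\end{equation}
fails with probability at most $48L^2rx=O(\lambda^{10}/w^2)=o(1)$. If $\mu=0$, then
$S=Q=0$, and both inequalities hold at any admissible $x$.

\emph{Step 3: the heads.} Let $\kappa_t=\nu(t\in A^\circ)$. By \eqref{eq:nu} and
\eqref{eq:theta}, $\theta\le\kappa_t\le1$ and $\sum_t\kappa_t=n(1-\mu)$. Since
$\E|H|=\sum_t(1-e^{-x\kappa_t})$, Jensen's inequality and \eqref{eq:thetabig} give
\begin{equation}\label{eq:EH}
nx/(4L)\le np\le\E|H|\le n\{1-e^{-(1-\mu)x}\}.
\end{equation}
The event that some $A_i$ has minimum $t$ has probability $1-e^{-\vartheta_tx}\ge p$.
It is independent of $\{H\cap[t-r,t-1]=\emptyset\}$, because the two events involve
disjoint families of sets. Summing over $t$ yields $\E R(H)\ge p\,\E V(H)$.

Heads have diameter at most $(L-1)r$. Thus $|H|$ and $R(H)+p\{n-V(H)\}$ are both sums
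of $n$ variables that are $Lr$-dependent, lie in $[0,1]$ and have means at most
$x+rx^2\le2x$. Their variances are at most $6Lrnx$. Put
$\sigma=\lambda(Lrnx)^{1/2}$. By the inequalities of Chebyshev and Markov, with
probability $1-O(1/\lambda)$,
\begin{equation}\label{eq:noise}
\big||H|-\E|H|\big|\le\sigma,\qquad R(H)-pV(H)\ge-\sigma,\qquad
D\le\lambda nx^{1+\rho}.
\end{equation}
As $\log(4L+1)=4\log\log n+O(1)$, it remains to show that \eqref{eq:S}, \eqref{eq:Q}
and \eqref{eq:noise} imply $\run\ge\theta$.

\emph{Step 4: the set $\Ec$ belongs to $\mathcal B_n$.} We have
$x^\rho\le n^{-\gamma}$ and $nx\ge m/w^3$. By \eqref{eq:w},
\begin{equation}\label{eq:err}
\frac{80L(\sigma+LD)}{nx}=O\big(\lambda^8w^{3/2}+\lambda^9\big)\,n^{-\gamma}
\le w^2n^{-\gamma}\le1.
\end{equation}
Now $|H|-D\le|\Ec|\le|H|+S+D$. Together with \eqref{eq:S}, \eqref{eq:EH},
\eqref{eq:noise} and \eqref{eq:err}, this gives
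\begin{equation}\label{eq:size}
nx/(8L)\le|\Ec|\le2nx.
\end{equation}
Therefore $\Ec\in\mathcal B_n$.

\emph{Step 5: conclusion.} Write $N=N(\Ec)$ and $V=V(\Ec)$. Lemma~\ref{lem:comb}, the
inequality $V(\Ec^*)\le V(H)$ and \eqref{eq:noise} give
\[
N-pV\ge S/L-2Q-\sigma-2LD.
\]
By convexity, $\ell(N/V)\ge\theta x+e^{\theta x}(N-pV)/V$. By \eqref{eq:small},
$ne^{\theta x}/V\in[1,4]$. Hence
\[
n\ell(N/V)\ge\theta nx+S/L-8Q-4\sigma-8LD.
\]
For the denominator, $|\Ec|\le n\{1-e^{-(1-\mu)x}\}+S+\sigma+D$, and
$\ell'(|\Ec|/n)\le1+1/(4L)$ by \eqref{eq:small}. Convexity now gives
\[
n\ell(|\Ec|/n)\le(1-\mu)nx+\{1+1/(4L)\}(S+\sigma+D).
\]
Combining the two displays,
\[
n\ell(N/V)-\theta n\ell(|\Ec|/n)
\ge\Big\{\theta(\mu nx-S)+\frac{3S}{4L}\Big\}-8Q-10(\sigma+LD).
\]
The term in braces is at least $\mu nx/(2L)$. For $S\le\mu nx$ this follows from
\eqref{eq:thetabig}. For $S>\mu nx$ it follows from \eqref{eq:S} and $\theta\le1$. By
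\eqref{eq:Q}, the term in braces is therefore at least $8Q$. Divide by
$n\ell(|\Ec|/n)\ge|\Ec|$ and use \eqref{eq:size} and \eqref{eq:err}. This gives
$\hat\theta(\Ec)\ge\theta-w^2n^{-\gamma}$, as required.
\end{proof}

\begin{proof}[Proof of (b)]
Let $I$ be the interval of levels $x$ with $m/(2w^4)\le nx\le2m/w$. On $I$ we have
$nx\ge n^\gamma/2$, $x^\rho\le n^{-\gamma}$ and $(Lr+1)x\le1/2$.

\emph{Step 1: the memory of $X^*$.} Average over $t$ and let $n\to\infty$ in
Condition~\ref{cond:so}. This shows that, for any $y\in(0,1]$, the events
$\{t,t+h\}\subset\Ec(y)$ and $\{t,t+h\}\subset\Ec^*(y)$ have probabilities within
$2Ky^{1+\rho}$ of each other. The coefficient $\chi$ of $X^*$ therefore satisfies
\[
y\chi(h)/2\le1-e^{-y\chi(h)}\le y^2+\beta(h)+2Ky^{1+\rho}.
\]
The choice $y=e^{-h/(2K)}$ shows that $\chi$ decays geometrically. Thus
$\tau=\sum_{h>r}\chi(h)$ is smaller than any power of $1/n$. For $t>r+1$,
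\[
\vartheta_{r+1}-\vartheta_t
=\nu(t\in A,\ A\cap[t-r,t-1]=\emptyset,\ \min A<t-r)\le\tau,
\]
and so $\vartheta_{r+1}\le\theta+\tau$.

\emph{Step 2: expectations.} Let $x\in I$ and $t>r$. Given that $\Ec^*(x)$ misses
$[t-r,t-1]$, it contains $t$ with probability $1-e^{-\vartheta_{r+1}x}\le p+\tau$.

An overflow point at $t$ requires $L+1$ points of $\Ec^*(x)$ in $[t-Lr,t]$. Then either
one $A_i$ has two points in this window that are more than $r$ apart, or at least $r-1$
of the $A_i$ meet the window. These events have probabilities at most $(Lr+1)\tau$ and
$2^{1-r}$. The times $t\le r$ contribute at most $rx$ starts in expectation. Hence
$\E\{N(\Ec^*(x))-pV(\Ec^*(x))\}\le1$. By Lemma~\ref{lem:comb}(a),
\[
\E\{N(\Ec(x))-pV(\Ec(x))\}\le1+2LKnx^{1+\rho}.
\]
Also, $\E|\Ec(x)|=n(1-e^{-x})$.

\emph{Step 3: concentration.} Let $Y_t\in[0,2]$ be a function of $X_{t-Lr},\dots,X_t$,
and suppose that $\sum_{t\le n}\E Y_t\le M$. Group the indices into intervals of length
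$2Lr$. By the coupling lemma of Berbee (1979), the sums over the even intervals can be
replaced by independent variables outside an event of probability $n\beta(Lr)$, and
likewise for the odd intervals. Each such sum is at most $4Lr$, so the variances add up
to at most $4LrM$. Bernstein's inequality gives, with probability $1-O(n^{-3})$,
\[
\Big|\sum_{t\le n}(Y_t-\E Y_t)\Big|=O\big(\lambda^{7/2}M^{1/2}+\lambda^7\big).
\]
For each $x\in I$ that is a multiple of $1/n$, apply this to $|\Ec(x)|$ and to
$N(\Ec(x))+p\{n-V(\Ec(x))\}$ with $M=2nx$. Apply it also to
$|\Ec(x+1/n)\setminus\Ec(x-1/n)|$ with $M=2$. By the last bound and
Lemma~\ref{lem:comb}(a), the first two quantities change by $O(\lambda^{11})$ when the
level moves by at most $1/n$ from a grid point.

Put $\eps_n=\lambda^4w^2n^{-\gamma}$, which tends to zero. A union bound over the grid
shows that, with probability tending to one and simultaneously for all $x\in I$,
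\[
N(\Ec(x))-pV(\Ec(x))\le O(\eps_nnx),\qquad|\Ec(x)|=n(1-e^{-x})+O(\eps_nnx).
\]
Almost surely, each set $\{t\in[n]:X_t>u\}$ equals $\Ec(-\log F(u))$. The second
relation therefore shows that $\mathcal B_n$ is nonempty, and that each of its members
is $\Ec(x)$ for some $x\in I$. For such a set, by \eqref{eq:small}, the numerator of
\eqref{eq:est} is at most $\theta x+O(\eps_nx)$, and the denominator is
$x+O(\eps_nx)$. Thus $\run\le\theta+O(\eps_n)\le\theta+w^3n^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $X_t=-\min(\xi_t,\zeta_t,\zeta_{t-1})$, where all $\xi_t$ and $\zeta_t$ are
independent and the $\xi_t$ are standard exponential. Under $\Prob_0$ the $\zeta_t$ are
standard exponential too. Then $X$ is max-stable with $\theta=2/3$.

Let $\eps\in(0,1/2]$ and $y_0=\eps^{1/\rho}$, with $y_0=\infty$ if $\rho=\infty$. Under
$\Prob_\eps$, let the $\zeta_t$ have hazard rate $1-\eps$ on $[0,y_0]$ and $1$
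thereafter, with cumulative hazard $\Lambda$. Let $X^*$ be the max-stable sequence
obtained from the constant hazard rate $1-\eps$. Its extremal index is
$(2-\eps)/(3-2\eps)\ge2/3+\eps/9$.

Under $\Prob_\eps$, the set $\Ec(x)$ is the trace on $[n]$ of a union of independently
chosen singletons and pairs $\{t,t+1\}$. Their probabilities are $1-e^{-y}$ and
$1-e^{-\Lambda(y)}$, where $y+2\Lambda(y)=x$. For $X^*$, the same holds with
$y^*=x/(3-2\eps)$ and $(1-\eps)y^*$ in place of $y$ and $\Lambda(y)$. If $y\le y_0$,
the two laws agree. Otherwise $\eps<x^\rho$ and $x/3\le y\le y^*$. The monotone
coupling then has expected discrepancy at most $2(y^*-y)\le\eps x\le x^{1+\rho}$ per
site. Since $X$ is $1$-dependent and $K\ge2$, we get $\Prob_\eps\in\Pmix(\rho,K)$.

The Kullback--Leibler divergence between the two laws of $\zeta_t$ is
$O\{\eps^2\min(y_0,1)\}$. With $\eps=9cn^{-\gamma}$ and $c\le1/18$, the divergence
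between the laws of the samples is thus $O(c^2)$. For small $c$, their total variation
distance is at most $\eta$ by Pinsker's inequality. The coverage of $T_n$ under
$\Prob_\eps$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mad}}

\begin{proof}[Proof of (a)]
We may assume $\theta>0$.

\emph{Step 1: an i.i.d.\ comparison sample.} Let $J_i$ be the first maximizer of
$t\mapsto W_{i,t}$ on $[n]$, and let $E_t'=\inf\{\Gamma_i/W_{i,t}:J_i=t\}\ge E_t$. The
$E_t'$ come from disjoint parts of a Poisson process. They are therefore independent
and exponential, with rates $\E\{W_{1,t}\ind(J_1=t)\}$. This rate is the mass that the
exponent measure gives to $\{f:f_t>1,\ t\text{ is the first maximizer of }f\}$. By
stationarity it equals $\omega(t-1,n-t)$, where
\[
\omega(i,j)=\E\big[W_0\,\ind(W_0>W_s\text{ for }-i\le s<0,\
W_0\ge W_s\text{ for }0<s\le j)\big].
\]
The function $\omega$ is nonincreasing in both arguments, and
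$\Theta_n=\sum_t\omega(t-1,n-t)$ for all $n$. By \eqref{eq:theta},
$\inf\omega=\theta$. So every $E_t'$ has rate at least $\theta$.

Fix $b$. The block minima of $bE_t'$ are independent exponential variables with rates
at least $\theta$. Rescaling them gives i.i.d.\ variables $\xi_1,\dots,\xi_k$ with
c.d.f.\ $G(y)=1-e^{-\theta y}$ and $-b\log F(M_i)\le\xi_i$.

\emph{Step 2: the ranks.} Let $C(x)=\sum_i\#\{t\in[n]:xW_{i,t}\ge\Gamma_i\}$. Then
$\E C(x)=nx$ and $C(x)\ge\#\{t\in[n]:E_t\le x\}$. Consequently,
\[
\hat Z_i\le\frac bn\,\#\{t\in[n]:X_t\ge M_i\}\le\frac bn\,C(\xi_i/b).
\]
The function $h(y)=\exp\{-(b/n)C(y/b)\}$ is nonincreasing with values in $[0,1]$. With
$\hat G$ the empirical c.d.f.\ of the $\xi_i$, we obtain, path by path,
\[
\hat\varphi_b\ge\int h\,d\hat G\ge\int h\,dG-\|\hat G-G\|_\infty.
\]
By Massart (1990), $\Prob(\|\hat G-G\|_\infty>\delta)\le2e^{-2k\delta^2}$. The
inequality $e^{-z}\ge e^{-y}(1+y-z)$ gives
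\[
\int h\,dG\ge\varphi(\theta)-\{bS(1/b)-\mu\},\qquad
S(x)=\frac1n\int_0^\infty C(xy)\,\theta e^{-(1+\theta)y}\,dy,
\]
where $\mu=\theta/(1+\theta)^2\le1/4$.

\emph{Step 3: choice of the block length.} The variable $S(x)$ is the sum of a fixed
nonnegative function over the points $(W_i,\Gamma_i/x)$, whose intensity is
proportional to $x$. It has mean $\mu x$, so Lemma~\ref{lem:ballot} applies. With
$c=\mu+1/a$,
\[
\int_a^{a^{q+1}}\Prob\{sS(1/s)>c\}\,\frac{ds}s\le\log(1+a\mu)\le\log a.
\]
Hence $\Prob\{sS(1/s)>c\}\le1/q$ for some $s\in(a,a^{q+1}]$. Take $b=\lceil s\rceil$.
Since $S$ is nondecreasing, $sS(1/s)\le c$ implies
$bS(1/b)\le(1+1/a)c\le\mu+2/a$. Step 2 for this $b$ completes the proof.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
By (a), $\Prob\{T_{n,j}<\varphi(\theta)\}\le\alpha2^{-j}$ for all $n$ and $j$. Summing
over $j$ proves (b).

Let $X$ be ergodic. It is then weakly mixing, so every power of the shift is ergodic.
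For fixed $b$, the ergodic theorem and the uniform convergence of $\hat F_n$ give,
almost surely,
\[
\hat\varphi_b\to\varphi_b:=\E\exp[-b\{1-F(M_{1:b})\}]
=\int_0^\infty e^{-y}\{1-(1-y/b)_+^{\Theta_b}\}\,dy.
\]
By \eqref{eq:theta}, $\varphi_b\ge\varphi(\theta)$ and $\varphi_b\to\varphi(\theta)$ as
$b\to\infty$. So each $T_{n,j}$ converges almost surely to a constant
$t_j>\varphi(\theta)$, and $t_j\to\varphi(\theta)$. This implies
$\limsup_n\mad\le\theta$ almost surely. It also implies
$\limsup_n\Prob(\mad<\theta)\le\sum_{j>j_0}\alpha2^{-j}$ for every $j_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limits}}

\begin{proof}[Proof of (a)]
Let $X$ be max-stable with spectral process $W$. We may assume unit Fr\'echet margins,
since the same marginal transformation can be applied to all sequences below. For
integers $M\ge n$ and $q\ge1$, let the random function $f$ on $\Z$ consist of $q$
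repetitions of $(W_1,\dots,W_M)/(qM)$, separated by $n$ zeros and extended by zero. Put
$\tilde X_t=\max_{s\in\Z,\,i\ge1}f_{s,i}(t-s)/\Gamma_{s,i}$, with independent copies of
$f$ and of the Poisson process.

This sequence is max-stable and finitely dependent, with unit Fr\'echet margins. Its
extremal index is at most $\E\max f\le1/q$. For $q(M-n+1)$ values of $s$, the window
$[n]-s$ lies inside one repetition. Hence, on $[n]$, $\tilde X$ has the law of
$\max\{(1-\eps)X,\eps X'\}$. Here $\eps=(n-1)/M$, and $X'$ is independent of $X$ with
unit Fr\'echet margins. By max-stability, $X$ has a representation of the same form.
Each of the two maxima equals $(1-\eps)X$ on $[n]$ with probability at least $1-n\eps$.
Therefore $\Prob(T_n\le1/q)\ge1-\alpha-2n\eps$ under the law of $X$. Let $M\to\infty$
and then $q\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
Sufficiency follows from Theorem~\ref{thm:mad}(c).

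For necessity, let $\eta^{[M]}$ be obtained by interleaving $M$ independent copies of
the unit Fr\'echet sequence of Section~\ref{sec:br}. It is stationary and max-stable,
with $\theta=0$ and $\chi(h)\to0$, and any $M$ successive values are independent.
Consider a weighted maximum of independent unit Fr\'echet max-stable sequences, with
weights summing to one. Its $\Theta_b$, $\theta$ and $\chi(h)$ are the corresponding
weighted averages. All sequences below are therefore ergodic.

Suppose that $T_n$ is consistent, that $\theta_j\downarrow\theta_*$ strictly, and that
$|g(\theta_j)-g(\theta_*)|\ge2\eps>0$ for all $j\ge1$. Put $c_0=1-\theta_1$,
$c_j=\theta_j-\theta_{j+1}$ and $n_0=1$. Let $\xi$ be an i.i.d.\ unit Fr\'echet
sequence. Given $n_0,\dots,n_{j-1}$, define, with independent components,
\[
X^{(j)}=\max\Big(\theta_j\xi,\ \max_{0\le i<j}c_i\eta^{[n_i]}\Big).
\]
Its extremal index is $\theta_j$. So there is $n_j>n_{j-1}$ such that
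$|T_{n_j}-g(\theta_j)|<\eps$ with probability greater than $1/2$ under $X^{(j)}$.

The sequence $X=\max(\theta_*\xi,\max_{i\ge0}c_i\eta^{[n_i]})$ has extremal index
$\theta_*$. Its components with $i\ge j$ are i.i.d.\ on $[n_j]$, and
$\theta_*+\sum_{i\ge j}c_i=\theta_j$. Thus $X$ and $X^{(j)}$ have the same law on
$[n_j]$. Under $X$ we get $\Prob\{|T_{n_j}-g(\theta_*)|>\eps\}>1/2$ for all $j$, a
contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:beta}}

Let $\xi$ be an i.i.d.\ unit Fr\'echet sequence. For positive integers
$n_0<n_1<\cdots$, put $d(y)=n_j$ if $2^j<y\le2^{j+1}$. For each $s\in\Z$, take an
independent Poisson process on $(1,\infty)$ with intensity $dy/\{y^2d(y)\}$. Each of
its points $y$ creates a plateau of height $y$ on $\{s,\dots,s+d(y)-1\}$. Let $X_t$ be
the maximum of $\xi_t$ and the heights of the plateaus covering $t$. Define $X^{(j)}$
in the same way from the plateaus of height at most $2^j$. All these sequences have
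continuous marginal laws.

The sequence $X^{(j)}$ is finitely dependent, and its law involves only
$n_0,\dots,n_{j-1}$. Above $2^j$ it has the same exceedances as $\xi$, so its extremal
index is $1$. If $T_n$ is consistent, we can choose $n_j$ recursively such that
$\Prob(T_{n_j}>3/4)>3/4$ under $X^{(j)}$.

For $u\ge1$, the number of plateaus higher than $u$ that meet $[b]$ is Poisson with
mean
\[
e(b,u)=\int_u^\infty\frac{b-1+d(y)}{y^2d(y)}\,dy.
\]
Since $e(n_j,2^j)\le2^{1-j}$, we have $\Prob(T_{n_j}>3/4)>3/4-2^{1-j}$ under $X$.

On the other hand, for $u\ge1$, $X$ satisfies $F(u)=e^{-2/u}$ and
$\Prob(M_{1:b}\le u)=\exp\{-b/u-e(b,u)\}$. As $d(y)\to\infty$, we have
$e(b,2b/z)\to0$ for every $z>0$. Thus $X$ has extremal index $1/2$. Finally, deleting
the plateaus that cover both $0$ and $h$ makes $(X_t)_{t\le0}$ and $(X_t)_{t\ge h}$
independent. Hence $\beta(h)\le3\int_1^\infty\ind\{d(y)>h\}y^{-2}\,dy\to0$. So $X$ is
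$\beta$-mixing, and $T_n$ is not consistent for it. \qed

\section{Auxiliary results}\label{app:aux}

The notation of Step 1 in the proof of Theorem~\ref{thm:run}(a) is used in part (b) of
the next lemma.

\begin{lemma}\label{lem:comb}
\begin{enumerate}
\item[(a)] Adding one point to $B$ changes $N(B)$ by at most $L$ and $V(B)$ by at most
$r\le L$.
\item[(b)] For any finite family of nonempty sets $A_i\subset[n]$ with union $\Ec^*$,
\[
N(\Ec^*)\ge R(H)+S/L-2Q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A cluster of size $a\ge1$ contributes $f(a)=1+(a-L)_+$ to $N$. Put $f(0)=0$. A new
point joins at most two clusters, so $N$ changes by $f(a+b+1)-f(a)-f(b)\in[-1,L]$ for
some $a,b\ge0$. The claim about $V$ is immediate.

(b) Let $t$ be a start of $H$. Successive points of a head are at most $r$ apart, so
$t=\min A_j$ for some $j$. If $t$ is not a start of $\Ec^*$, there is a remainder point
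$(i,s)$ with $s\in[t-r,t-1]$. Here $i\ne j$, so $(i,s)$ is crowded. The windows
$[t-r,t-1]$ of different starts are disjoint. Hence at least $R(H)-Q$ starts of $H$ are
starts of $\Ec^*$.

Now let $(i,s)$ be a remainder point that is not crowded. No other set meets
$[s-Lr,s+Lr]$; in particular, distinct such points have distinct positions. There are
two cases. If $s$ is preceded by at least $L$ points of its cluster in $A_i$, it is an
overflow point of $\Ec^*$. Otherwise $s$ is among the first $L$ points of that cluster,
which then cannot be the first cluster of $A_i$. Its first point $t$ satisfies
$[t-r,t]\subset[s-Lr,s]$. So $t$ is a start of $\Ec^*$ that lies in no other set and
not in $H$. Each such start arises from at most $L$ remainder points.

The starts in $H$, the starts outside $H$ and the overflow points are disjoint.
Therefore $N(\Ec^*)\ge R(H)-Q+(S-Q)/L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ballot}]
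Only the one-dimensional laws matter, so let $S$ be the subordinator itself. For $h>0$,
Sparre Andersen's identity (Feller, 1971, Section XII.7), applied to the random walk
$S(jh)-cjh$, states that
\[
\sum_{j\ge1}\frac1j\,\Prob\{S(jh)>cjh\}=-\log\Prob\{S(jh)\le cjh\text{ for all }j\ge1\}.
\]
The averages $S(jh)/(jh)$ form a nonnegative reverse martingale with mean $\mu$. By
Doob's inequality, the probability on the right is at least $1-\mu/c$. The left-hand
side equals $\int_0^\infty\Prob\{S(x_h)>cx_h\}\,x_h^{-1}\,dx$, where
$x_h=h\lceil x/h\rceil$. Since $S(x_h)\ge S(x)$ and $x_h\to x$ as $h\to0$, Fatou's
lemma gives the claim.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadi, M., Freitas, A.\,C.\,M. and Freitas, J.\,M. (2020). Dynamical counterexamples
regarding the extremal index and the mean of the limiting cluster size distribution.
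\emph{J. London Math. Soc.} 102. arXiv:1808.02970.

Bahadur, R.\,R. and Savage, L.\,J. (1956). The nonexistence of certain statistical
procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

Berbee, H.\,C.\,P. (1979). \emph{Random Walks with Stationary Increments and Renewal
Theory}. Mathematisch Centrum, Amsterdam.

Berghaus, B. and B\"ucher, A. (2018). Weak convergence of a pseudo maximum likelihood
estimator for the extremal index. \emph{Ann. Statist.} 46.

B\"ucher, A. and Jennessen, T. (2020). Method of moments estimators for the extremal
index of a stationary time series. \emph{Electron. J. Stat.} 14. arXiv:1912.08584.

D\k{e}bicki, K. and Hashorva, E. (2017). On extremal index of max-stable stationary
processes. arXiv:1704.01563.

de Haan, L. (1984). A spectral representation for max-stable processes.
\emph{Ann. Probab.} 12.

Donoho, D.\,L. (1988). One-sided inference about functionals of a density.
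\emph{Ann. Statist.} 16.

Doukhan, P. and G\'omez, J.\,G. (2015). Empirical central limit theorem for cluster
functionals without mixing. arXiv:1507.06184.

Drees, H. and Neblung, S. (2021). Asymptotics for sliding blocks estimators of rare
events. \emph{Bernoulli} 27.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications},
Vol.~II, 2nd ed. Wiley.

Ferro, C.\,A.\,T. and Segers, J. (2003). Inference for clusters of extreme values.
\emph{J. R. Stat. Soc. B} 65.

Hamidieh, K., Stoev, S. and Michailidis, G. (2009). On the estimation of the extremal
index based on scaling and resampling. \emph{J. Comput. Graph. Statist.} 18.
arXiv:1005.4358.

Hsing, T. (1993). Extremal index estimation for a weakly dependent stationary sequence.
\emph{Ann. Statist.} 21.

Kabluchko, Z. and Schlather, M. (2010). Ergodic properties of max-infinitely divisible
processes. \emph{Stochastic Process. Appl.} 120. arXiv:0905.4196.

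Leadbetter, M.\,R. (1983). Extremes and local dependence in stationary sequences.
\emph{Z. Wahrsch. Verw. Gebiete} 65.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Ann. Probab.} 18.

Northrop, P.\,J. (2015). An efficient semiparametric maxima estimator of the extremal
index. \emph{Extremes} 18.

Oesting, M. and Rapp, A. (2023). Long memory of max-stable time series as phase
transition: asymptotic behaviour of tail dependence estimators. arXiv:2305.10168.

Ornstein, D. and Weiss, B. (2007). Entropy is the only finitely observable invariant.
\emph{J. Mod. Dyn.} 1.

Samorodnitsky, G. (2004). Extreme value theory, ergodic theory and the boundary between
short memory and long memory for stationary stable processes. \emph{Ann. Probab.} 32.

Samorodnitsky, G. and Taqqu, M.\,S. (1994). \emph{Stable Non-Gaussian Random
Processes}. Chapman \& Hall.

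Smith, R.\,L. (1988). A counterexample concerning the extremal index.
\emph{Adv. Appl. Probab.} 20.

Smith, R.\,L. and Weissman, I. (1994). Estimating the extremal index.
\emph{J. R. Stat. Soc. B} 56.

Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic
Processes}. Wiley.

Zolotarev, V.\,M. (1986). \emph{One-Dimensional Stable Distributions}. American
Mathematical Society.

\endgroup
\end{document}
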